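# A Nearly Optimal Overparameterization Threshold for Variational Quantum Eigensolvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameterized quantum circuits are observed to become trainable once they have about as many parameters as their output has degrees of freedom. For the variational quantum eigensolver in dimension $d$, You, Chakrabarti and Wu proved that gradient flow on a circuit with frozen Haar random layers converges with $O(\kappa^4d^7\log d)$ parameters, where $\kappa$ is the inverse relative spectral gap. They left the true threshold open. We determine it up to logarithmic factors, by applying the composite optimization scheme of Terjék and González-Sánchez to each block of a circuit separately. For any Hamiltonian, we prove that $d\cdot\mathrm{polylog}(d\kappa)$ parameters suffice for randomly initialized gradient descent to $(i)$ pass all saddle points without added noise, $(ii)$ converge linearly to a ground state and $(iii)$ stay close to its initialization. Energy error $\epsilon$ is reached with $d\cdot\mathrm{polylog}(d/\epsilon)$ parameters, whatever the gap. The results also hold for a fully trainable circuit of nearest neighbor Pauli rotations.

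## 1 Introduction

Why gradient descent (GD) succeeds on overparameterized models is a basic question for quantum circuits as much as for neural networks. The standard quantum instance is the variational quantum eigensolver (VQE) (Peruzzo et al., 2014), which trains $p$ rotation angles to minimize the energy of a state in $\mathbb C^d$. Counting dimensions shows that $p\ge 2d-2$ is necessary. Simulations and landscape computations suggest that such counts give the right order (Kiani et al., 2020; Anschuetz, 2022; Larocca et al., 2023). The first convergence proof, by You et al. (2022), needs $p$ of order $\kappa^4d^7\log d$ for Pauli generators, and places a frozen Haar random unitary between consecutive trainable gates. Their Section 1.4 asks whether the bound is tight and where the transition lies.

We answer this question up to logarithmic factors, starting from the analysis of wide perceptrons by Terjék and González-Sánchez (2022). They write the objective as a composition $f\circ F$ and combine three facts:

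- A well conditioned Jacobian of $F$ transfers the Polyak-Łojasiewicz (PL) inequality from $f$ to $f\circ F$.
- This inequality bounds the path length of GD.
- A slowly varying Jacobian stays well conditioned along a short path, which is known as lazy training.

The VQE meets none of their hypotheses directly. Conditioning on the whole unitary group takes $d^2-1$ parameters. Every excited state is a critical point, so the PL inequality fails. And a circuit whose output moves a constant distance on a sphere is far from its linearization. We show that the scheme works nevertheless if conditioning is measured from the trace norm to the operator norm and laziness is required only of each block. The path length bound then comes from comparing two nearby trajectories.

Section 2 fixes notation, and Section 3 gives a deterministic convergence theorem. Section 4 verifies its conditions for random circuits and states the main result together with a lower bound. Earlier work is discussed in Section 5 and limitations in Section 6. Complete proofs are in the appendices.

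### 1.1 Contributions

- A convergence theorem for GD on an energy composed with a product of unitary valued maps, with no global PL inequality.
- A restricted isometry theorem for the dependent Jacobian columns of a random circuit.
- Global convergence of the VQE for every Hamiltonian, with a number of parameters nearly linear in $d$ and polylogarithmic in $\kappa$.
- A convergence rate that does not involve the spectral gap.

## 2 Preliminaries

Let $d\ge2$, and let $\mathbb H$ be the real space of Hermitian $d\times d$ matrices. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $\dagger$ for the conjugate transpose. We set $\langle u,\psi\rangle=u^\dagger\psi$ and $X^\circ=X-\frac{\operatorname{tr}X}{d}I$. Closed balls are denoted $\overline B(x,R)$. The letter $C$ stands for absolute constants whose value may change.

A *block* is a smooth map $F:\mathbb R^m\to\mathrm U(d)$. Its *Jacobian* is the linear map $A(x):\mathbb R^m\to\mathbb H$ defined by
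$$\partial F(x)a=-i\,(A(x)a)\,F(x),$$
with norm $\|A\|=\sup_{\|a\|\le1}\|Aa\|$. The adjoint is defined by $\langle A^*X,a\rangle=\operatorname{tr}(X\,Aa)$, so $\|A^*X\|\le\|A\|\|X\|_1$. A *circuit with $m$ gates* is a block of the form
$$F(x)=e^{-ix_mH_m}V_m\cdots e^{-ix_1H_1}V_1,$$
with *generators* $H_j\in\mathbb H$ and *frozen* unitaries $V_j$.

The Hamiltonian $M\in\mathbb H$ has smallest eigenvalue $0$ and largest eigenvalue $1$. Any nonscalar Hamiltonian takes this form after a shift and a rescaling, which only changes the learning rate. Its smallest positive eigenvalue is $1/\kappa$. The *ground states* are the unit vectors of $\ker M$, which may have any dimension.

## 3 Composite Optimization over Products of Unitaries

Fix a unit vector $\phi$ and blocks $F_1,\dots,F_N$. For $x=(x^1,\dots,x^N)$, we minimize
$$E(x)=\langle\psi(x),M\psi(x)\rangle,\qquad\psi(x)=F_N(x^N)\cdots F_1(x^1)\phi.$$
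The first two conditions below are those of Terjék and González-Sánchez (2022), in our norms. The third replaces their uniform conditioning.

**Definition 3.1** (Bounded Jacobian (BJ) and Lipschitz Jacobian (LJ)). A block is $K$-BJ on $D$ if $\|A(x)\|\le K$ for $x\in D$. It is $\ell$-LJ on $D$ if $\|A(x)-A(\tilde x)\|\le\ell\|x-\tilde x\|$ for $x,\tilde x\in D$.

**Definition 3.2** (Restricted Conditioning (RC)). A block is $\varepsilon$-RC on $D$ if
$$\|A(x)A(x)^*X-X^\circ\|\le\varepsilon\|X\|_1\qquad\text{for all }x\in D,\ X\in\mathbb H.$$

An $\varepsilon$-RC block is $\sqrt{1+\varepsilon}$-BJ. Indeed, $\|A\|^2$ is the supremum over unit vectors $\psi$ of $\|A^*(\psi\psi^\dagger)\|^2=\langle\psi,AA^*(\psi\psi^\dagger)\psi\rangle$.

**Theorem 3.3.** *There is an absolute constant $c\in(0,1)$ with the following property. Given $\Lambda\ge25$ and $\ell\ge1$, let*

- $\varepsilon=c\Lambda^{-3}$ *and* $h\in(0,\varepsilon]$,
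- $N\ge\ell\Lambda/\varepsilon$ *and* $R=30\Lambda/N$,
- $T=\lfloor e^\Lambda/h\rfloor$ *and* $k_0=\lceil12\Lambda\kappa/h\rceil$.

*Suppose that each $F_b$ is $\ell$-LJ and $\varepsilon$-RC on a ball $\overline B(\hat x^b,R)$. Run GD, $x_{k+1}=x_k-\frac hN\nabla E(x_k)$, from a point of*
$$D_0=\Big\{x:\sum_b\|x^b-\hat x^b\|\le1/N\Big\}.$$
*Call $x_0\in D_0$ **slow** if $h\sum_{k<T}E(x_k)>6\Lambda$.*

*(a) There is a direction such that any two slow points on a line with this direction are at distance at most $e^{-\Lambda}$.*

*(b) If $x_0$ is not slow, then $E(x_k)\le6\Lambda/(hk)$ for $1\le k\le T$.*

*(c) If $x_0$ is not slow and $\kappa\le e^\Lambda/(24\Lambda)$, then*
$$E(x_k)\le\frac1{2\kappa}\Big(1-\frac h{2\kappa}\Big)^{k-k_0}\qquad\text{for all }k\ge k_0.$$
*Moreover, $x_k$ converges to a point $x_*$ with $E(x_*)=0$ and $\|x_*-x_0\|\le24\Lambda/\sqrt N$.*

The proof has two parts. First, RC makes a GD step act on the state as $\psi\mapsto\psi-h(M-E)\psi$, up to relative error $O(\varepsilon)$. While the accumulated energy is $O(\Lambda)$, the state travels a distance $O(\Lambda)$. This motion is shared among the blocks, so each of them stays in its small ball.

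Second, the accumulated energy must be bounded. A random state has overlap about $d^{-1/2}$ with a given ground state. This is far below $\varepsilon$, so the errors could cancel it. We therefore follow the difference of two trajectories, whose errors are proportional to that difference. The decay of $\|M(I-hM)^k\|$ makes these errors accumulate only logarithmically in time. This is why $\kappa$ may be exponentially large in $\Lambda$.

For circuits, RC at one point gives all the conditions on a ball.

**Lemma 3.4** (Lazy training of a block). *Let $F$ be a circuit with at most $p$ gates, where $p\ge2$. Let $\ell=8\lceil\log_2p\rceil$ and $\varepsilon\le1$. If $F$ is $\frac\varepsilon2$-RC at $\hat x$, then it is $\ell$-LJ and $\varepsilon$-RC on $\overline B(\hat x,\frac\varepsilon{8\ell})$.*

Both results are proved in Appendix A.

## 4 Overparameterized Eigensolvers

### 4.1 Random Circuits

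Let $U(\theta)$ be a circuit with $p$ gates, grouped into layers of $r$ consecutive gates. The generators are deterministic and satisfy
$$\operatorname{tr}H_j=0,\qquad\|H_j\|\le1,\qquad\operatorname{tr}H_j^2=\sigma d$$
for some $\sigma\in(0,1]$. Pauli generators have $\sigma=1$. We put $\zeta=\sigma d/(d^2-1)$, so that $\sigma/d\le\zeta\le1$.

The frozen unitaries may be random, independently across layers. The initial parameter $\theta_0$ is uniform on $[0,2\pi]^p$ and independent of them. Write $Y^{(2)}=Y\otimes Y\otimes\bar Y\otimes\bar Y$, and let $\Pi$ be the Haar average of $Y^{(2)}$, which is an orthogonal projection.

**Definition 4.1** (Mixing). The circuit is $\mu$-mixing, where $\mu\in(0,1]$, if the unitary $Y$ of each layer at initialization satisfies $\|\mathbb EY^{(2)}-\Pi\|\le1-\mu$.

The *Haar circuit* of You et al. (2022) has independent Haar distributed $V_j$, so $r=\mu=1$. Their additional final unitary can be absorbed into $M$.

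The *nearest neighbor circuit* acts on a line of $n\ge2$ qubits, so $d=2^n$, and has $V_j=I$. Each layer applies, in a fixed order, the $r=3n-1$ rotations generated by the Pauli matrices $\mathsf X_q$, $\mathsf Z_q$ and $\mathsf Z_q\mathsf Z_{q+1}$. Every gate is trained.

**Lemma 4.2.** *The nearest neighbor circuit is $\mu$-mixing for an absolute constant $\mu>0$.*

The next theorem gives RC, after rescaling, for blocks with nearly linearly many gates.

**Theorem 4.3.** *Let $A$ be the Jacobian at initialization of a $\mu$-mixing circuit with $m$ gates. Let $\varepsilon,\delta\in(0,1)$ and $\Lambda\ge\log(2md/(\varepsilon\delta))$. With probability at least $1-\delta$, every $X\in\mathbb H$ satisfies*
$$\|AA^*X-m\zeta X^\circ\|\le C\Big(\varepsilon m\zeta+\frac{r\Lambda^5}{\mu\varepsilon}\Big)\|X\|_1.$$

The proofs are in Appendix B.

### 4.2 Convergence of the Eigensolver

The VQE minimizes $\mathcal L(\theta)=\langle U(\theta)\phi,MU(\theta)\phi\rangle$ by the iteration $\theta_{k+1}=\theta_k-\alpha\nabla\mathcal L(\theta_k)$.

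**Theorem 4.4** (Convergence of GD for the VQE). *There is an absolute constant $C_0$ with the following property. Fix $M$, $\phi$ and $\delta\in(0,1)$, and let $U$ be $\mu$-mixing. Suppose that*
$$\Lambda\ge\max\{25,\,4\log(p/\delta)\}\qquad\text{and}\qquad p\ge C_0\frac{r}{\mu\sigma}\,d\,\Lambda^{16}.$$
*Let $\alpha=h/(p\zeta)$ with $0<h\le c\Lambda^{-3}$. With probability at least $1-\delta$, both of the following hold.*

*(a) For $1\le k\le e^\Lambda/h$, one has $\mathcal L(\theta_k)\le6\Lambda/(hk)$.*

*(b) If $\kappa\le e^\Lambda/(24\Lambda)$, then for all $k\ge k_0=\lceil12\Lambda\kappa/h\rceil$,*
$$\mathcal L(\theta_k)\le\frac1{2\kappa}\Big(1-\frac h{2\kappa}\Big)^{k-k_0}.$$
*In this case $\theta_k$ converges to some $\theta_*$, the vector $U(\theta_*)\phi$ is a ground state, and*
$$\|\theta_*-\theta_0\|\le24\Lambda\sqrt{d/(\sigma p)}.$$

*Proof sketch.* Cut the circuit into $O(\Lambda^5)$ blocks and rescale the parameters. Theorem 4.3 and Lemma 3.4 give the conditions of Theorem 3.3 around most initial parameters. Tile $[0,2\pi]^p$ by cubes of side $2\pi p^{-3}$. In a cube containing such a parameter, the slow points have thickness at most $e^{-\Lambda}$ in one direction, so they fill a small fraction of it. The full proof is in Appendix C. ∎

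**Corollary 4.5.** *Consider the nearest neighbor circuit, or the Haar circuit with Pauli generators. With a suitable constant learning rate, each of the following holds with probability at least $1-\delta$.*

*(a) If $p\ge Crd\log^{16}(d\kappa/\delta)$, then GD converges linearly to a ground state.*

*(b) If $\epsilon\in(0,1)$ and $p\ge Crd\log^{16}(d/(\epsilon\delta))$, then GD reaches energy at most $\epsilon$ within $O(\epsilon^{-1}\log^4(p/(\epsilon\delta)))$ steps, whatever $\kappa$ is.*

In particular, $2^n\mathrm{poly}(n)$ nearest neighbor gates suffice even when the spectral gap is $2^{-\mathrm{poly}(n)}$.

### 4.3 Lower Bound

Two standard counting arguments show that the dependence on $d$ is optimal up to logarithms.

**Proposition 4.6.** *(a) If $p<2d-2$, there is a Hamiltonian with $\kappa=1$ such that, almost surely, no parameter produces a ground state.*

*(b) For the nearest neighbor circuit, if $p\log(32p)<(d-1)\log\frac43$, there is a Hamiltonian with $\kappa=1$ and $\inf\mathcal L>\frac12$.*

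*Proof.* Take $M=I-uu^\dagger$, with $u$ a uniformly random unit vector. In case (a), a smooth image of $\mathbb R^p$ in complex projective space has measure zero. By Fubini's theorem, almost every $u$ works.

In case (b), the output is $2\pi$-periodic and $1$-Lipschitz in each angle. Hence the outputs at $(32p)^p$ grid points approximate every output within $0.1$. A fixed unit vector has overlap at least $\frac12$ with $u$ with probability $(3/4)^{d-1}$. By a union bound, some $u$ has overlap at most $0.6$ with all outputs, and then $\mathcal L\ge0.64$. ∎

## 5 Related Work

The closest work is You et al. (2022), who identified Riemannian gradient flow on the sphere as the limit of overparameterized VQE dynamics. For gradient flow on the Haar circuit with a unique ground state, their threshold is $O(\kappa^4d^4\zeta^{-3}\log d)=O(\kappa^4d^7\sigma^{-3}\log d)$. Theorem 4.4 lowers this to $(d/\sigma)\,\mathrm{polylog}(d\kappa/\sigma)$.

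Senge (2026, Section 10.30.68) reports an improvement of their bound, again for gradient flow on the Haar circuit. That entry also records the dimension count, and simulations that converge from about $2d$ parameters. We have seen only an excerpt of it and do not quote its exponents. For Pauli generators, Proposition 4.6 shows that no bound can improve on ours by more than logarithmic factors. Our theorem also covers discrete steps and fully trainable local circuits.

Other works study the landscape. Anschuetz (2022) finds a transition in the quality of local minima in a random field model. Larocca et al. (2023) locate the point at which the quantum Fisher information reaches its maximal rank. Wiedmann et al. (2025) prove that GD almost surely reaches a ground state or escapes to infinity when the Jacobian is everywhere surjective, which requires at least $d^2-1$ parameters.

Our argument follows the scheme of Terjék and González-Sánchez (2022), which builds on Oymak and Soltanolkotabi (2019), Chizat et al. (2019) and Liu et al. (2022). The use of two coupled trajectories to bound the thickness of a bad set is due to Jin et al. (2017). They add fresh noise near each saddle point, and without it GD can need exponential time in general (Du et al., 2017). Here a single coupling covers the whole trajectory. Our path length estimate resembles the bound for quadratics of Gupta et al. (2021).

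For independent bounded observables, restricted isometry on low rank matrices was proved by Liu (2011), following Rudelson and Vershynin (2008). To allow dependence, we build sequential covers from a mistake bound, as in Ben-David et al. (2009) and Rakhlin et al. (2015). The learner is the matrix exponentiated gradient method used by Aaronson et al. (2018).

## 6 Limitations and Future Directions

We have not optimized the exponent $16$, and our bounds are not informative at sizes that can be simulated. We do not decide whether $O(d)$ parameters suffice, or whether the factor $1/\sigma$ is needed. The gradients are exact, so the cost of estimating them on a barren plateau (McClean et al., 2018) remains. The circuits have exponential size, and no quantum speedup follows. Mixed input states and circuits confined to a proper subgroup would need further arguments.

## A Composite Optimization over Products of Unitaries

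We work under the assumptions of Theorem 3.3. The constants $C$ in this appendix do not depend on $c$, which is chosen small in terms of them. Put
$$D=\prod_b\overline B(\hat x^b,R),\qquad s=h/N,\qquad\beta=\ell/N\le\varepsilon/\Lambda.$$
Then $s\ell\le\varepsilon$. Each block is $2$-BJ, and hence $2$-Lipschitz, on its ball. When two configurations are compared, a tilde marks the second and $\Delta$ denotes the first minus the second. A superscript $+$ marks the value after one step.

### A.1 One Step of Gradient Descent

We begin with a single block $F$. Call $(x,X)$ *admissible* if $X\in\mathbb H$ is traceless, $\|X\|_1\le1$, and both $x$ and $x^+=x-sA(x)^*X$ lie in the ball of $F$. Define
$$S=F(x^+)F(x)^\dagger-I-isX.$$

**Lemma A.1.** *Admissible pairs satisfy $\|S\|\le9\varepsilon s\|X\|_1$, and*
$$\|\Delta S\|\le30s\big(\varepsilon\|\Delta X\|_1+\ell\|X\|_1\|\Delta x\|\big),$$
$$\|\Delta x^+\|\le\|\Delta x\|+s\big(2\|\Delta X\|_1+\ell\|X\|_1\|\Delta x\|\big).$$

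*Proof.* Let $x_\tau=x-\tau sA(x)^*X$ for $\tau\in[0,1]$. The identity $\Delta(A^*X)=(\Delta A)^*X+\tilde A^*\Delta X$ gives the last inequality, for every $x_\tau$ in place of $x^+$. In particular, $\|\Delta x_\tau\|\le2\|\Delta x\|+2s\|\Delta X\|_1$.

Integrating the derivative of $F(x_\tau)$ gives $S=is\int_0^1B_\tau(X)\,d\tau$, where
$$B_\tau(Z)=\big(A(x_\tau)A(x)^*Z\big)F(x_\tau)F(x)^\dagger-Z.$$
Since $\|x_\tau-x\|\le2s$, the LJ, RC and BJ conditions give, for traceless $Z$,
$$\|B_\tau(Z)\|\le(4s\ell+\varepsilon+4s)\|Z\|_1\le9\varepsilon\|Z\|_1.$$
This bounds $S$. Changing one factor at a time gives
$$\|B_\tau(Z)-\tilde B_\tau(Z)\|\le(2\ell+8)(\|\Delta x_\tau\|+\|\Delta x\|)\|Z\|_1\le(30\ell\|\Delta x\|+20\varepsilon\|\Delta X\|_1)\|Z\|_1.$$
Finally, write $B_\tau(X)-\tilde B_\tau(\tilde X)=(B_\tau-\tilde B_\tau)(X)+\tilde B_\tau(\Delta X)$. ∎

For the whole product, let $W_b=F_N(x^N)\cdots F_{b+1}(x^{b+1})$, so that $W_N=I$ and $\psi=W_0\phi$. Define
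$$g=(M-E)\psi,\qquad G=i(g\psi^\dagger-\psi g^\dagger),\qquad X_b=W_b^\dagger GW_b.$$
We have $\langle\psi,g\rangle=0$ and $\|g\|^2=\langle\psi,M^2\psi\rangle-E^2\le E-E^2\le\frac14$. Thus $G$ is traceless and Hermitian, $\|G\|_1=2\|g\|\le1$, and $iG\psi=-g$. The chain rule gives
$$\partial\psi(x)a=-i\sum_bW_b(A_ba^b)W_b^\dagger\,\psi.\tag{1}$$
Since $\partial E=2\operatorname{Re}\langle g,\partial\psi\rangle$, it follows that $\nabla_{x^b}E=A_b^*X_b$. A step from a point of $D$ therefore moves each $x^b$ by at most $4s\|g\|$.

We compare two points through
$$v=\sum_b\|\Delta x^b\|,\qquad w=\max_{0\le b\le N}\|\Delta W_b\|,\qquad y=\|\Delta G\|_1.$$
On $D$ one has $\|\Delta\psi\|\le w\le2v$.

**Lemma A.2.** *If $x,x^+\in D$, then*
$$\psi^+=\psi-hg+\eta,\qquad\|\eta\|\le C\varepsilon h\|g\|,\qquad E^+\le E-h\|g\|^2.\tag{2}$$
*If also $\tilde x,\tilde x^+\in D$, then*
$$\begin{aligned}\|\Delta\eta\|&\le Ch\big(\varepsilon y+\|g\|(\varepsilon w+\beta v)\big),\\ w^+&\le w+Ch\big(y+\|g\|(\varepsilon w+\beta v)\big),\\ v^+&\le v+Ch\big(y+\|g\|(w+\beta v)\big).\end{aligned}\tag{3}$$

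*Proof.* The pairs $(x^b,X_b)$ are admissible, and $\|\Delta X_b\|_1\le y+4\|g\|w$. Summing the last inequality of Lemma A.1 over $b$ bounds $v^+$.

Let $S_b$ be the remainder of block $b$ in Lemma A.1. Put $S_b'=W_bS_bW_b^\dagger$ and $e=\varepsilon y+\|g\|(\varepsilon w+\beta v)$. Since $\|\Delta S_b'\|\le2w\|S_b\|+\|\Delta S_b\|$, that lemma gives
$$\sum_b\|S'_b\|\le C\varepsilon h\|g\|,\qquad\sum_b\|\Delta S'_b\|\le Che.$$
The unitaries $P_b=W_b^+W_b^\dagger$ satisfy $P_N=I$ and $P_{b-1}=P_b(I+isG+S'_b)$, where the second factor is also unitary. Hence
$$\|P_b-I\|\le Ch\|g\|,\qquad\|\Delta P_b\|\le hy+Che.$$
As $W_b^+=P_bW_b$, this bounds $w^+$. Telescoping gives
$$\Theta:=P_0-I-ihG=\sum_b\big(P_bS'_b+is(P_b-I)G\big).$$
Using $h\le\varepsilon$, we obtain $\|\Theta\|\le C\varepsilon h\|g\|$ and
$$\|\Delta\Theta\|\le Ch\max_b\|\Delta P_b\|+Che+Ch^2y\le Che.$$
Since $\psi^+=P_0\psi$, the vector $\eta=\Theta\psi$ satisfies both of the claimed bounds.

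Finally, with $\chi=-hg+\eta$,
$$E^+-E=2\operatorname{Re}\langle g,\chi\rangle+\langle\chi,(M-E)\chi\rangle\le-(2-C\varepsilon)h\|g\|^2\le-h\|g\|^2.\qquad∎$$

### A.2 Path Length

Along a trajectory from $x_0\in D_0$, put
$$\Sigma_k=h\sum_{t<k}E_t,\qquad L_k=h\sum_{t<k}\|g_t\|.$$
We will use twice that
$$\sum_{t<T}\frac h{1+ht}\le h+\log(1+e^\Lambda)\le2\Lambda.\tag{4}$$

**Lemma A.3.** *If $k\le T$ and $\Sigma_k\le7\Lambda$, then $x_0,\dots,x_k\in D$ and $L_k\le4\Lambda$.*

*Proof.* Suppose that $x_0,\dots,x_j\in D$ for some $j\le k$. By (2) and summation by parts,
$$\sum_{t<j}(1+ht)h\|g_t\|^2\le\sum_{t<j}(1+ht)(E_t-E_{t+1})\le1+\Sigma_j\le8\Lambda.$$
The Cauchy-Schwarz inequality and (4) give $L_j\le4\Lambda$. Therefore
$$\|x_{j+1}^b-\hat x^b\|\le\frac{1+4(L_j+1)}N\le R.\tag{5}$$
So $x_{j+1}\in D$, and induction completes the proof. ∎

### A.3 Slow Points

Fix a ground state $u$. Put $o_k=\langle u,\psi_k\rangle$ and $\omega=1/(1536\Lambda)$.

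**Lemma A.4.** *If $x_0$ is slow and $\Sigma_t\le5\Lambda$, then $|o_t|<\omega$.*

*Proof.* Let $k$ be the first index with $\Sigma_k>6\Lambda$. Then $t<k\le T$ and $\Sigma_k\le7\Lambda$, so Lemma A.3 applies. By (2), for $j<k$,
$$o_{j+1}=(1+hE_j)o_j+\langle u,\eta_j\rangle,\qquad\sum_{j<k}\|\eta_j\|\le C\varepsilon\Lambda\le\omega/2.$$
Suppose that $|o_t|\ge\omega$. Using $1+z\ge e^{z/2}$ on $[0,1]$, we get
$$1\ge|o_k|\ge\frac\omega2\prod_{t\le j<k}(1+hE_j)\ge\frac\omega2e^{\Lambda/2}.$$
This is false for $\Lambda\ge25$. ∎

The next lemma is the main step.

**Lemma A.5.** *If $x_0$ and $\tilde x_0$ are slow and $|\Delta o_0|\ge v_0/8$, then $v_0\le e^{-\Lambda}$.*

*Proof.* Let $k_1\le T$ be the first index with $\max(\Sigma_{k_1},\tilde\Sigma_{k_1})>4\Lambda$. Both sums are at most $5\Lambda$ at that time. By Lemmas A.3 and A.4, up to time $k_1$ both trajectories lie in $D$, have length at most $4\Lambda$, and have overlaps below $\omega$.

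*The difference equation.* Write $\xi=\Delta\psi$, $\bar\psi=(\psi+\tilde\psi)/2$ and $\bar E=(E+\tilde E)/2$. Then
$$\operatorname{Re}\langle\xi,\bar\psi\rangle=0,\qquad\Delta E=2\operatorname{Re}\langle\xi,M\bar\psi\rangle,\qquad\Delta g=(M-\bar E)\xi-(\Delta E)\bar\psi.\tag{6}$$
By (2),
$$\xi^+=\xi'+h(\Delta E)\bar\psi+\Delta\eta,\qquad\text{where }\xi'=(1+h\bar E-hM)\xi.\tag{7}$$
By (6), $\operatorname{Re}\langle\xi',\bar\psi\rangle=-h\Delta E/2$. Hence
$$\|\xi'+h(\Delta E)\bar\psi\|^2=\|\xi'\|^2-h^2(\Delta E)^2(1-\|\bar\psi\|^2)\le\|\xi'\|^2,$$
and so
$$\|\xi^+\|\le(1+h\bar E)\|\xi\|+\|\Delta\eta\|.\tag{8}$$
Also, $(M-\bar E)\bar\psi=\frac12(g+\tilde g)+\frac14(\Delta E)\xi$. With (6), this gives $(1-\frac12\|\xi\|^2)\Delta E=\operatorname{Re}\langle\xi,g+\tilde g\rangle$. Thus
$$|\Delta E|\le2(\|g\|+\|\tilde g\|)\|\xi\|\qquad\text{whenever }\|\xi\|\le1.\tag{9}$$

Let $\Gamma_k=\prod_{t<k}(1+h\bar E_t)$, which is nondecreasing in $k$. We prove by induction on $k\le k_1$ that
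$$\sum_{t<k}\frac{\|\Delta\eta_t\|}{\Gamma_t}\le\frac{v_0}{32}.\tag{10}$$
The case $k=0$ is trivial.

*Consequences of (10).* We claim that (10) implies, for all $t\le k$,
$$\|\xi_t\|\le3v_0\Gamma_t\qquad\text{and}\qquad v_0\Gamma_t\le32\omega.\tag{11}$$
The first bound follows from (8) and $\|\xi_0\|\le2v_0$. Suppose that the second holds at all times $j<t$. Then $\|\xi_j\|\le96\omega\le1$, and (9) gives
$$h\sum_{j<t}\frac{|\Delta E_j|}{\Gamma_j}\le6v_0(L_t+\tilde L_t)\le48\Lambda v_0.\tag{12}$$
Take the inner product of (7) with $u$, and use $Mu=0$ and $|\langle u,\bar\psi\rangle|\le\omega$. This yields
$$\frac{2\omega}{\Gamma_t}\ge\frac{|\Delta o_t|}{\Gamma_t}\ge\frac{v_0}8-48\Lambda\omega v_0-\frac{v_0}{32}=\frac{v_0}{16},$$
which proves (11).

*The inductive step.* Assume (10) for some $k<k_1$. By (11), the bound (12) also holds with $t=k+1$. Dividing (7) by $\Gamma_{t+1}$ gives
$$\frac{\xi_{t+1}}{\Gamma_{t+1}}=(I-h_tM)\frac{\xi_t}{\Gamma_t}+f_t,\qquad h_t=\frac h{1+h\bar E_t}\in\Big[\frac h2,h\Big].$$
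Here $\sum_{t<k}\|f_t\|\le49\Lambda v_0$, by (10) and (12). Any product of $j$ factors $I-h_tM$, multiplied by $M$, has norm at most
$$\max_{z\in[0,1]}z(1-hz/2)^j\le\max_{z\in[0,1]}\frac z{1+jhz/2}\le\frac2{1+hj}.$$
Unrolling the recursion and using (4), we obtain
$$h\sum_{t\le k}\frac{\|M\xi_t\|}{\Gamma_t}\le4\Lambda\Big(\|\xi_0\|+\sum_{t<k}\|f_t\|\Big)\le C\Lambda^2v_0.$$
By the definition of $G$ and by (6),
$$y\le2\|\Delta g\|+2\|g\|\|\xi\|\le2\|M\xi\|+2|\Delta E|+2(\bar E+\|g\|)\|\xi\|.$$
Since the accumulated energies and lengths are at most $5\Lambda$, (11) and (12) now give
$$h\sum_{t\le k}\frac{y_t}{\Gamma_t}\le C\Lambda^2v_0.$$

Let $\mathbf w=\max_{t\le k}w_t/\Gamma_t$ and $\mathbf v=\max_{t\le k}v_t/\Gamma_t$. Dividing the last two lines of (3) by $\Gamma_t$ and summing gives
$$\mathbf w\le C\Lambda^2v_0+C\Lambda(\varepsilon\mathbf w+\beta\mathbf v),\qquad\mathbf v\le C\Lambda^2v_0+C\Lambda(\mathbf w+\beta\mathbf v).$$
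Since $\Lambda\beta\le\varepsilon$ is small, the second inequality gives $\mathbf v\le C\Lambda^2v_0+C\Lambda\mathbf w$. Since $\Lambda\varepsilon$ is small, the first then gives $\mathbf w\le C\Lambda^2v_0$, and hence $\mathbf v\le C\Lambda^3v_0$. The first line of (3) now yields
$$\sum_{t\le k}\frac{\|\Delta\eta_t\|}{\Gamma_t}\le C\big(\varepsilon\Lambda^2v_0+\Lambda\varepsilon\mathbf w+\Lambda\beta\mathbf v\big)\le C\varepsilon\Lambda^3v_0\le\frac{v_0}{32}.$$
This closes the induction.

Finally, $\Gamma_{k_1}\ge\exp((\Sigma_{k_1}+\tilde\Sigma_{k_1})/4)\ge e^\Lambda$. So (11) gives $v_0\le32\omega e^{-\Lambda}\le e^{-\Lambda}$. ∎

### A.4 Proofs of the Results of Section 3

*Proof of Theorem 3.3.* (a) We may assume that a slow point $x'$ exists. Primes denote values at $x'$. By Lemma A.4, $|\langle u,\psi'\rangle|<\omega$. Define
$$u_\perp=u-\langle\psi',u\rangle\psi',\qquad Z=i(u_\perp\psi'^\dagger-\psi'u_\perp^\dagger),\qquad a^b=\frac1N{A'_b}^*({W'_b}^\dagger ZW'_b).$$
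Then $Z$ is traceless, $\|Z\|_1\le2$, $-iZ\psi'=u_\perp$ and $\|a^b\|\le4/N$.

Let $J(x)=\sum_bW_b(A_ba^b)W_b^\dagger$. By RC, $\|J(x')-Z\|\le2\varepsilon$. For $x\in D_0$, the BJ and LJ conditions give
$$\|J(x)-J(x')\|+\|\psi(x)-\psi'\|\le C\ell/N\le C\varepsilon.$$
Hence (1) shows that, throughout $D_0$,
$$\operatorname{Re}\langle u,\partial\psi(x)a\rangle\ge1-\omega^2-C\varepsilon\ge\tfrac12.$$
In particular, $a\ne0$. Suppose that two slow points differ by $\tau a$. As $D_0$ is convex, $|\Delta o_0|\ge|\tau|/2\ge v_0/8$. By Lemma A.5, their distance is at most $v_0\le e^{-\Lambda}$.

(b) By Lemma A.3 and (2), the energy is nonincreasing up to time $T$. Thus $hkE_k\le\Sigma_k\le6\Lambda$.

(c) The assumption on $\kappa$ gives $k_0\le T$, so $E_{k_0}\le1/(2\kappa)$. Since $M^2\succeq M/\kappa$, every state with $E\le1/(2\kappa)$ satisfies the PL inequality
$$\|g\|^2\ge E/\kappa-E^2\ge E/(2\kappa).$$
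While the iterates after time $k_0$ stay in $D$, (2) therefore gives
$$E^+\le\Big(1-\frac h{2\kappa}\Big)E,\qquad h\|g\|\le2\sqrt{2\kappa}\big(\sqrt E-\sqrt{E^+}\big).$$
The second bound telescopes to $L_k\le4\Lambda+2$. Then (5) still holds, so by induction the iterates never leave $D$. Each $x^b$ travels a total distance of at most $4(4\Lambda+2)/N\le24\Lambda/N$. This proves convergence and the bound on $\|x_*-x_0\|$. ∎

*Proof of Lemma 3.4.* Let $R_j$ be the product of the gates after gate $j$, and put $Q_j=R_jH_jR_j^\dagger$. Then $Aa=\sum_ja_jQ_j$. Also $\partial_lQ_j=-i[Q_l,Q_j]$ for $l>j$, and $\partial_lQ_j=0$ otherwise. The derivative of $Aa$ in the direction $a'$ is therefore
$$-i\sum_{j<l}a'_la_j[Q_l,Q_j].$$
We use the dyadic decomposition from the Rademacher-Menshov inequality. Repeated bisection splits the set $\{j<l\}$ into rectangles $\mathcal I\times\mathcal I'$ on at most $\lceil\log_2p\rceil$ levels, with disjoint intervals on each level. A rectangle contributes the commutator $[Aa'_{\mathcal I'},Aa_{\mathcal I}]$, whose norm is at most $2\|A\|^2\|a_{\mathcal I}\|\|a'_{\mathcal I'}\|$. Applying the Cauchy-Schwarz inequality on each level gives
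$$\|\partial A(x)a'\|\le\frac\ell4\|A(x)\|^2\|a'\|.$$

We have $\|A(\hat x)\|\le\sqrt{3/2}$. Along a radius of the ball, $A$ changes by at most $\varepsilon/8$ as long as $\|A\|\le2$. By continuity, $\|A\|<2$ on the whole ball, so $F$ is $\ell$-LJ there. Finally, $AA^*X$ differs from its value at $\hat x$ by at most $4\cdot\frac\varepsilon8\|X\|_1$, which gives $\varepsilon$-RC. ∎

## B Random Circuits

### B.1 Restricted Isometry for Dependent Observables

**Lemma B.1.** *Let $\omega_0,\dots,\omega_m$ be independent random elements, and let $Q_j=Q_j(\omega_0,\dots,\omega_j)\in\mathbb H$ satisfy $\|Q_j\|\le1$. Put*
$$S(X)=\sum_{j=1}^m(\operatorname{tr}Q_jX)^2,\qquad\bar S(X)=\sum_{j=1}^m\mathbb E\big[(\operatorname{tr}Q_jX)^2\mid\omega_0,\dots,\omega_{j-1}\big].$$
*Let $\varepsilon,\delta\in(0,1)$ and $\Lambda\ge\log(2md/\delta)$. With probability at least $1-\delta$, every $X\in\mathbb H$ with $\|X\|_1\le1$ satisfies*
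$$|S(X)-\bar S(X)|\le\varepsilon\bar S(X)+C\Lambda^4/\varepsilon.$$

*Proof.* Replace $Q_j$ by $\operatorname{diag}(Q_j,-Q_j,0)$ and $X$ by $\operatorname{diag}(X_+,X_-,1-\|X\|_1)$, where $X_\pm$ are the positive and negative parts of $X$. This preserves $\operatorname{tr}Q_jX$. So it suffices to treat matrices $X\succeq0$ of trace one, in dimension $2d+1$.

Take independent copies $\omega_j'$ and put $Q_j'=Q_j(\omega_0,\dots,\omega_{j-1},\omega_j')$. Define $S'$ from the $Q'_j$ as $S$ is defined from the $Q_j$. Given all variables of index below $j$, the pair $(Q_j,Q_j')$ is exchangeable.

*Covers.* Fix $X$ and a level $l\ge0$, and write $\rho(B)=e^B/\operatorname{tr}e^B$. Start from $B=0$. In round $j$, list the four matrices $\pm Q_j,\pm Q_j'$ in the lexicographic order of their real coordinates. While some listed $P$ satisfies $\operatorname{tr}P(X-\rho(B))>2^{-l}$, add $2^{-l-1}P$ to $B$, using the first such $P$.

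The potential $\log\operatorname{tr}e^B-\operatorname{tr}XB$ is nonnegative and starts at $\log(2d+1)$. For $0\le z\le1$, the Golden-Thompson inequality and $e^{zP}\preceq I+zP+z^2I$ give
$$\log\operatorname{tr}e^{B+zP}-\log\operatorname{tr}e^B\le z\operatorname{tr}P\rho(B)+z^2.$$
So each update lowers the potential by at least $4^{-l-1}$. There are at most $n_l=4^{l+1}\log(2d+1)$ updates in total.

A *transcript* of level $l$ is a sequence of at most $n_l$ pairs, each consisting of a round and a position in the list. There are at most $(4m+1)^{n_l}$ transcripts. Any fixed transcript defines a matrix $B_j$ at the end of round $j$, without reference to $X$. This matrix depends only on the first $j$ pairs $(Q,Q')$, and is unchanged when $Q_j$ and $Q_j'$ are swapped.

Let $f_{j,l}$ and $f_{j,l}'$ be the images of $\operatorname{tr}Q_j\rho(B_j)$ and $\operatorname{tr}Q'_j\rho(B_j)$ under the map $z\mapsto\operatorname{sign}(z)(|z|-2^{-l})_+$. Both vanish for $l=0$. For the transcript produced by $X$, with $t_j=\operatorname{tr}Q_jX$, we have
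$$|f_{j,l}|\le|t_j|,\qquad|f_{j,l}-t_j|\le2^{1-l}.\tag{13}$$
The same holds with primes.

*Chaining.* Fix transcripts of levels $l$ and $l-1$, and put
$$D_j=f_{j,l}^2-f_{j,l-1}^2-f_{j,l}'^2+f_{j,l-1}'^2.$$
Swapping $Q_j$ and $Q'_j$ changes the sign of $D_j$, so $D_j$ is conditionally symmetric. Since $\cosh z\le e^{z^2/2}$, we have $\mathbb E\exp\sum_j(aD_j-a^2D_j^2/2)\le1$ for every real $a$, as in de la Peña (1999). Thus, for $a,z>0$, with probability at least $1-2e^{-z}$,
$$\Big|\sum_jD_j\Big|\le\frac a2\sum_jD_j^2+\frac za.$$

Let $J=\lceil\log_22m\rceil$ and $\varepsilon'=\varepsilon/10$. For $1\le l\le J$, choose
$$a=\frac{4^l\varepsilon'}{144J},\qquad z=2n_l\log(4m+1)+\log\frac{4J}\delta\le C4^l\Lambda^2.$$
The inequalities for all levels and all pairs of transcripts hold together on an event $\mathcal E$ of probability at least $1-\delta/2$.

For the transcripts produced by $X$, (13) gives $D_j^2\le288\cdot4^{-l}(t_j^2+t_j'^2)$. It also gives $\sum_j|t_j^2-f_{j,J}^2|\le2$, and the same with primes. Summing over levels, we find that on $\mathcal E$, for every $X$,
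$$|S-S'|\le\varepsilon'(S+S')+C\Lambda^4/\varepsilon.\tag{14}$$

*Removing the copies.* By Markov's inequality, with probability at least $1-\delta$ the sequence $\omega$ satisfies $\mathbb P(\mathcal E\mid\omega)>\frac12$. Fix such an $\omega$ and any $X$. Given $\omega$, the quantity $S'$ is a sum of independent variables in $[0,1]$, with mean $\bar S$. By Chebyshev's inequality, with conditional probability at least $\frac12$,
$$|S'-\bar S|\le\sqrt{2\bar S}\le\varepsilon'\bar S+1/\varepsilon'.$$
Some $\omega'$ therefore satisfies both this bound and (14). Using $S+S'\le2S'+|S-S'|$ in (14), we conclude that $|S-\bar S|\le4\varepsilon'\bar S+C\Lambda^4/\varepsilon$. ∎

*Proof of Theorem 4.3.* With $Q_j$ as in the proof of Lemma 3.4, we have $\|A^*X\|^2=\sum_j(\operatorname{tr}Q_jX)^2$. Number the layer unitaries $Y_1,Y_2,\dots$ starting from the output. For a gate in layer $l$,
$$Q_j=(Y_1\cdots Y_{l-1})H_j'(Y_1\cdots Y_{l-1})^\dagger,$$
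where $H_j'$ is a unitary conjugate of $H_j$ that depends only on layer $l$.

Let $\tau=1+\lceil\mu^{-1}\log(d^2/\varepsilon)\rceil\le C\Lambda/\mu$. Every unitary $Y$ satisfies $Y^{(2)}\Pi=\Pi Y^{(2)}=\Pi$. Hence a product $Y$ of $\tau-1$ independent layers satisfies
$$\|\mathbb EY^{(2)}-\Pi\|\le(1-\mu)^{\tau-1}\le\varepsilon/d^2.$$
The matrix $Y^{(2)}$ represents conjugation by $Y\otimes Y$ in the Hilbert-Schmidt inner product. For a Haar conjugate $Q$ of $H_j$, Schur's lemma gives $\mathbb E(\operatorname{tr}QX)^2=\zeta\operatorname{tr}(X^{\circ2})$. So, for $l>\tau$ and $\|X\|_1\le1$,
$$\Big|\mathbb E\big[(\operatorname{tr}Q_jX)^2\mid\text{layers }1,\dots,l-\tau\big]-\zeta\operatorname{tr}(X^{\circ2})\Big|\le\frac\varepsilon{d^2}\operatorname{tr}(H_j^2)\operatorname{tr}(X^2)\le\varepsilon\zeta.$$

The gates in the first $\tau$ layers contribute an error of at most $r\tau$. Split the other gates into at most $r\tau$ classes, according to their position in the layer and the layer index modulo $\tau$. Lemma B.1 applies to each nonempty class, with each of $\omega_1,\omega_2,\dots$ a group of $\tau$ consecutive layers, and with failure probability $\delta/m$. Summing over the classes gives, for all $\|X\|_1\le1$,
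$$\big|\|A^*X\|^2-m\zeta\operatorname{tr}(X^{\circ2})\big|\le3\varepsilon m\zeta+Cr\tau\Lambda^4/\varepsilon.$$
By polarization, the symmetric bilinear form $\operatorname{tr}(X'(AA^*X-m\zeta X^\circ))$ is bounded by twice this quantity for $\|X\|_1,\|X'\|_1\le1$. Taking the supremum over $X'$ proves the theorem. ∎

### B.2 The Nearest Neighbor Circuit

*Proof of Lemma 4.2.* Let $\Pi^q$ be the average of $Y^{(2)}$ over Haar unitaries on qubits $q$ and $q+1$. Theorem 5 of Brandão et al. (2016), for qubits and second moments, states that
$$\Big\|\frac1{n-1}\sum_{q=1}^{n-1}\Pi^q-\Pi\Big\|\le1-\frac{c_1}n$$
for an absolute constant $c_1>0$. Hence $\sum_q(I-\Pi^q)\succeq\frac{c_1}2(I-\Pi)$.

For gate $j$ of a layer, the average $\Pi_j$ of $(e^{-i\theta H_j})^{(2)}$ is the orthogonal projection onto the vectors fixed by this circle action. The five generators supported on qubits $q,q+1$ generate $\mathfrak{su}(4)$. So the sum of their operators $I-\Pi_j$ has the same kernel as $I-\Pi^q$. Both act on a tensor factor of fixed dimension, so this sum dominates a constant multiple of $I-\Pi^q$. Each gate occurs for at most two values of $q$. Therefore, for an absolute constant $c_2>0$,
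$$\sum_{j=1}^r(I-\Pi_j)\succeq c_2(I-\Pi).$$

We finish with the detectability argument of Anshu et al. (2016). Let $\Pi z_0=0$ and $z_j=\Pi_jz_{j-1}$, so that $\Pi z_r=0$. The norm $\|(I-\Pi_j)z_l\|$ vanishes at $l=j$. At a later step $l$, it can increase only if $\Pi_l$ does not commute with $\Pi_j$, and then by at most $\|z_l-z_{l-1}\|$. Each projection commutes with all but at most three others. Thus
$$c_2\|z_r\|^2\le\sum_j\|(I-\Pi_j)z_r\|^2\le9\sum_l\|z_l-z_{l-1}\|^2=9(\|z_0\|^2-\|z_r\|^2).$$
Since $\mathbb EY^{(2)}=\Pi_r\cdots\Pi_1$, we may take $\mu=1-(1+c_2/9)^{-1/2}$. ∎

## C Convergence of the Eigensolver

*Proof of Theorem 4.4.* Constants may now depend on the absolute constant $c$. Put
$$\varepsilon=c\Lambda^{-3},\qquad\ell=8\lceil\log_2p\rceil,\qquad N=\lceil240\ell\Lambda/\varepsilon\rceil\le C\Lambda^5,\qquad\lambda=p\zeta/N.$$
If $C_0$ is large, then $d\le p$, $N\le p/r$ and
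$$1\le\frac{C_0r\Lambda^{11}}{C\mu}\le\lambda\le p.$$
Cut the circuit between layers into $N$ blocks, with $m_b$ gates each, where $|m_b-p/N|\le r$. Use the coordinates $x=\sqrt\lambda\,\theta$. In these coordinates the Jacobians are divided by $\sqrt\lambda$, and GD has learning rate $\alpha\lambda=h/N$.

Apply Theorem 4.3 to each block, with failure probability $\delta/(2N)$ and with accuracy $\varepsilon'$ equal to a small constant multiple of $\varepsilon$. The logarithm required there is $O(\Lambda)$. With probability at least $1-\delta/2$, all rescaled blocks satisfy RC at initialization with constant at most
$$C\varepsilon'+\frac{Cr\Lambda^5}{\mu\varepsilon'\lambda}+\frac{2r\zeta}\lambda\le\frac\varepsilon2,$$
provided that $C_0$ is large. Call a parameter *regular* if all blocks are $\frac\varepsilon2$-RC there.

Now fix the frozen unitaries, and tile $[0,2\pi]^p$ by cubes of side $a_0=2\pi p^{-3}$. Consider a cube containing a regular parameter, and let $\hat x$ be its rescaling. Since $30\Lambda/N\le\varepsilon/(8\ell)$, Lemma 3.4 gives the hypotheses of Theorem 3.3 around $\hat x$. The rescaled cube lies in $D_0$, because $\sqrt\lambda\,pa_0\le1/p\le1/N$.

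By Theorem 3.3(a) and $\lambda\ge1$, there is a unit vector $e$ such that every line parallel to $e$ meets the slow points of the cube in a set of length at most $e^{-\Lambda}$. The slow set is relatively open, hence measurable. The projection of the cube onto $e^\perp$ has volume $a_0^{p-1}\sum_j|e_j|\le\sqrt p\,a_0^{p-1}$. By Fubini's theorem, the slow points fill a fraction of the cube of at most
$$\frac{\sqrt p\,e^{-\Lambda}}{a_0}=\frac{p^{7/2}e^{-\Lambda}}{2\pi}\le\frac\delta2.$$

Summing over these cubes and averaging over the frozen unitaries, we find that $\theta_0$ is regular and not slow with probability at least $1-\delta$. Parts (b) and (c) of Theorem 3.3 now give the claims. For the distance bound, note that $N\lambda=p\zeta\ge p\sigma/d$. ∎

*Proof of Corollary 4.5.* In both models $\sigma=1$, $r\le3\log_2d$, and $\mu$ is an absolute constant. For (a), take $\Lambda=4\log(p\kappa/\delta)$. For (b), take $\Lambda=4\log(p/(\epsilon\delta))$. If $C$ is large, the condition of Theorem 4.4 holds at the stated lower bound on $p$. It then holds for all larger $p$, since $p/\Lambda^{16}$ is increasing in this range.

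Set $h=c\Lambda^{-3}$. In case (a), $\kappa\le e^{\Lambda/4}\le e^\Lambda/(24\Lambda)$, so Theorem 4.4(b) applies. In case (b), apply Theorem 4.4(a) with $k=\lceil6\Lambda/(h\epsilon)\rceil\le e^\Lambda/h$. ∎
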